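# Optimal Rates for Non-Convex Optimization with Corrupted Gradients: Beyond Random Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradients used in large-scale training can be wrong by an arbitrary amount. Existing guarantees for non-convex problems assume that such faults occur at random, or that they affect a minority of the workers in almost every round. We drop these assumptions and let an adversary replace any $k$ stochastic gradients, at times of its choice. For $L$-smooth objectives with initial gap $\Delta$, noise variance $\sigma^2$, and initial level set of radius $R\le\infty$, we prove that the optimal number of queries for finding an $\epsilon$-stationary point is

$$
\Theta\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}+k\left(\frac{\sigma^2}{\epsilon^2}+\min\left\{\frac{\sqrt{L\Delta}}{\epsilon},\sqrt{\frac{LR}{\epsilon}}\right\}\right)\right).
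$$

The upper bound is attained by TrackBack, a method that reconstructs loss values from clipped gradient estimates and uses them to undo bad steps. In high dimension, the square-root cost per corruption persists up to logarithms for dissipative objectives. For noiseless oracles, it drops to a constant when loss values are also reported, even if those values can be corrupted.

## 1 Introduction

Machine learning models are trained by gradient methods on hardware and data that cannot be fully trusted. A faulty device, a damaged message, or a malicious participant can replace a gradient by an arbitrary vector. One such vector is enough to derail stochastic gradient descent (SGD).

Most defenses restrict when faults may occur. Robust aggregation needs an honest majority within a round (Blanchard et al., 2017; Karimireddy et al., 2021). Methods that survive entirely corrupted rounds usually assume independent or Markovian faults (Turan et al., 2021, 2022; Scheinberg and Xie, 2025). These models exclude an attacker who saves its budget and spends it in a long burst at a chosen moment.

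For convex Lipschitz losses, the cost of $k$ adversarially timed outliers is understood (van Erven et al., 2021). For smooth non-convex losses, the complexity without corruption is known (Carmon et al., 2020; Arjevani et al., 2023). To our knowledge, the optimal dependence on $k$ has remained open in this setting, even without noise. We therefore ask: *how many queries does one corrupted gradient cost, and what accuracy is possible when a fixed fraction of all gradients is corrupted?*

### 1.1 Contributions

**• A method for arbitrarily timed corruption.** We propose TrackBack, which keeps the optimal complexity of SGD and pays $O(\sigma^2/\epsilon^2+\sqrt{LD/\epsilon})$ additional queries per corruption. Here $D=\min\{R,\Delta/\epsilon\}$. No bound on the gradients is assumed.

**• A matching lower bound.** We show that no randomized algorithm improves on TrackBack by more than a constant factor. When a fraction $\rho$ of the answers is corrupted, the best attainable gradient norm is therefore $\Theta(\sigma\sqrt\rho+\min\{\rho\sqrt{L\Delta},\rho^2LR\})$.

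**• Hardness for dissipative objectives.** If gradients point outward far from the origin, a constant cost per corruption is possible in fixed dimension. We show that the square-root cost returns, up to logarithms, in logarithmic dimension. The proof shows that on any finite set, a Lipschitz vector field agrees at most points with the gradient of a smooth function.

**• A separation between oracles with and without loss values.** For a noiseless oracle that also reports the loss, $O(L\Delta/\epsilon^2+k)$ queries suffice.

## 2 Related Works

**Randomly corrupted gradients.** Turan et al. (2021) analyze normalized subgradient steps under independent corruption and an acute-angle condition. Turan et al. (2022) treat smooth non-convex losses under Markovian faults and prove convergence to a neighborhood of a stationary point. Scheinberg and Xie (2025) and Zhang et al. (2026) allow each gradient to be corrupted with a bounded probability, and they also use estimates of the loss. We place no distribution on the fault times.

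**Byzantine robustness.** Karimireddy et al. (2021) introduce centered clipping and show that a term of order $\sigma\sqrt\rho$ is unavoidable in robust aggregation. We use their estimator and the same type of two-point example. Dorfman et al. (2024) let the set of Byzantine workers change in a sublinear number of rounds. Applied to homogeneous workers, our model allows a constant fraction of the rounds to be corrupted entirely.

**Errors of bounded size.** Devolder et al. (2014), Gösgens and Van Parys (2025), and Sangsiri and Tao (2026) study convex problems in which the size of the errors is limited. We limit only their number.

**Error feedback and rollback.** Clipping the difference between a new gradient and a running estimate is the Clip21 mechanism of Khirirat et al. (2023). Shulgin et al. (2025a,b) pair bounded corrections of this kind with normalized steps, so that the tracked vector moves slowly. We use this pairing, together with a standard descent inequality for normalized steps (Cutkosky and Mehta, 2020; Shulgin et al., 2025b). Retesting earlier decisions and undoing them is classical in noisy computation (Feige et al., 1994; Schulman, 1996).

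**Lower bounds.** Chewi et al. (2023) show that loss values help in one dimension, by hiding climbs of the objective between gradient queries. Our one-dimensional example adapts this idea. Our high-dimensional example builds on the path constructions for Brouwer fixed points of Hirsch et al. (1989) and Rubinstein (2016), and on the fixed-point-free maps of Lin and Sternfeld (1985). Lemma 7 is a finite, quantitative relative of the Lusin-type theorem for gradients of Alberti (1991).

## 3 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $a_+=\max\{a,0\}$, and $\mathrm{clip}_\tau(v)=v\min\{1,\tau/\|v\|\}$. We set $v/\|v\|=0$ when $v=0$. The map $\Pi$ is the projection onto $\{x:\|x\|\le R\}$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ refer to absolute constants, which we do not optimize.

**Optimization problem.** Starting from the origin, we seek an *$\epsilon$-stationary point* of $f:\mathbb R^d\to\mathbb R$, meaning a point with $\|\nabla f(x)\|\le\epsilon$.

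**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** For a given $R\in(0,\infty]$, at least one of the following holds.

- (a) *Bounded level set:* $f(x)>f(0)$ whenever $\|x\|>R$.
- (b) *Dissipativity:* $\langle\nabla f(x),x\rangle\ge0$ whenever $\|x\|\ge R$.

The choice $R=\infty$ imposes nothing. Weight decay gives (a) with finite $R$ for non-negative losses, and (b) for Lipschitz losses. In both cases,

$$
f(\Pi x)\le f(x)\quad\text{whenever } f(x)\le f(0). \tag{1}
$$

If $R<\infty$, the ball contains a global minimizer, so we may assume $\Delta\le LR^2/2$. Throughout, we take $\epsilon\le c_0\sqrt{L\Delta}$ for a sufficiently small absolute constant $c_0$, and define

$$
D=\min\{R,\Delta/\epsilon\}.
$$

These conventions imply $LD/\epsilon\ge1/c_0$.

**Definition 1 (Corrupted oracle).** On a query $x$, an honest answer $\nabla f(x)+\xi$ is drawn. Conditionally on the past, $\mathrm E[\xi]=0$ and $\mathrm E\|\xi\|^2\le\sigma^2$. An adversary who knows $f$, the history, and this answer may replace it by any vector, at most $k$ times in total.

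The algorithm knows $L,\Delta,R,\sigma,k,\epsilon$. It *succeeds* if its output is $\epsilon$-stationary with probability at least $3/4$, for every admissible objective, noise, and adversary.

**Limits of simple defenses.** Let $\sigma=0$. Repeating every query $2k+1$ times costs $O(L\Delta/\epsilon^2)$ queries per corruption. Normalizing the steps limits the damage, but one uphill step at gradient norm $G$ can undo $G/\epsilon$ honest steps. On a ball of radius $R$, this ratio can be of order $LR/\epsilon$.

## 4 TrackBack

The method uses the parameters

$$
u=\frac{\epsilon}{3100},\qquad \eta=\frac uL,\qquad n=\left\lceil\frac{26D}{\eta}\right\rceil,\qquad \ell=n\eta,\qquad \theta=62u\ell,
$$

$$
\nu=10^{-4}u,\qquad s=1+\left\lceil\frac{\sigma^2}{\nu^2}\right\rceil,\qquad B=\frac{\min\{n,s\sqrt n\}}4,\qquad P=\left\lceil20\left(\frac\Delta\theta+\frac{2k}B\right)\right\rceil .
$$

It has four components.

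**1) Batch estimate.** To compute $\mathrm{Est}(x,m)$, query $x$ exactly $m$ times. Let $g_1,\dots,g_m$ be the answers and let $\bar g$ minimize $\sum_i\|g_i-\bar g\|$. Return

$$
\bar g+\frac1m\sum_{i=1}^m\mathrm{clip}_{\nu\sqrt{sm}}(g_i-\bar g).
$$

**2) Sweep.** A sweep tracks the gradient along points $y_0,\dots,y_n$ with $\|y_{t+1}-y_t\|\le\eta$. It uses $2ns$ queries to compute

$$
v_0=\mathrm{Est}(y_0,ns),\qquad v_t=v_{t-1}+\mathrm{clip}_{2u}\big(\mathrm{Est}(y_t,s)-v_{t-1}\big),\quad t=1,\dots,n.
$$

**3) Descent.** A descent from $y$ is a sweep with $y_0=y$ and $y_{t+1}=y_t-\eta v_t/\|v_t\|$.

**4) Audit.** An audit of a point $y$ with $\|y\|\le\ell$ is a sweep along $y_t=ty/n$. It estimates $f(y)-f(0)$ by

$$
\hat F(y)=\sum_{t<n}\langle v_t,y_{t+1}-y_t\rangle .
$$

> **Algorithm 1: TrackBack**
>
> 1. Start with an empty list and a stack containing the origin at height $0$.
> 2. Repeat for $P$ rounds:
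>    - Let $y$ be the top of the stack and $j$ its height.
>    - If $j\ge1$ and $\|y\|>\ell$, pop $y$ and end the round.
>    - If $j\ge1$, audit $y$. If $\hat F(y)>-j\theta$, pop $y$ and end the round.
>    - Run a descent from $y$. Append $y_0,\dots,y_{n-1}$ to the list and push $\Pi y_n$.
> 3. Output a uniformly random entry of the list.

**Comparison to earlier tracking methods.** Clip21 and its normalized variants follow a single trajectory. TrackBack also runs the tracker along straight segments from the origin. These segments have length at most $\ell$, however long the trajectory becomes, so the cost of checking progress stays fixed.

## 5 Convergence Results

**Theorem 1 (TrackBack).** *Under Assumptions 1 and 2, TrackBack succeeds with*

$$
T=O\left(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}+k\left(\frac{\sigma^2}{\epsilon^2}+\sqrt{\frac{LD}{\epsilon}}\right)\right) \tag{2}
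$$

*queries. If $\sigma=0$, a deterministic variant always returns an $\epsilon$-stationary point within the same bound.*

**Discussion on Theorem 1.** The first two terms are the complexity of SGD without corruption. In the last term, the costs due to noise and to smoothness are added rather than multiplied. For $\sigma=0$ and $\Delta=\Theta(LR^2)$, each corruption costs $O(\sqrt{LR/\epsilon})$ queries. The corresponding costs in Section 3 are $(LR/\epsilon)^2$ for repetition and $LR/\epsilon$ for normalization.

**Analysis techniques.** Within a sweep, $b$ ruined batches cause a total tracking error of order $ub^2$. A sweep of length $n$ therefore absorbs $\sqrt n$ of them. A longer burst can do damage quadratic in its length. The audits and the stack limit the cost of each spoiled sweep to a constant number of rounds.

### 5.1 Matching Lower Bound

**Theorem 2.** *Every randomized algorithm that succeeds in all dimensions under Assumptions 1 and 2(a) needs a number of queries of at least the order of (2). The terms involving $k$ are necessary already for $d=1$.*

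**Corollary 1 (Optimal error floor).** *Let $0<\rho\le c$ and $\sigma\sqrt\rho\le c\sqrt{L\Delta}$. Allow any number $T$ of queries, with $k=\lfloor\rho T\rfloor$. Under Assumptions 1 and 2(a), the infimum of the attainable accuracies is*

$$
\Theta\left(\sigma\sqrt\rho+\min\left\{\rho\sqrt{L\Delta},\ \rho^2LR\right\}\right).
$$

**Discussion on Corollary 1.** The term $\sigma\sqrt\rho$ already appears when estimating a single gradient. The second term remains even without noise. It is at most the first whenever $\rho\le(\sigma/(LR))^{2/3}$, and in that range the freedom to time the corruptions does not change the order of the error.

### 5.2 Dissipative Objectives

The example behind the square-root term in Theorem 2 reports the same slope on the whole line. This is impossible to sustain under Assumption 2(b), because the sign of the derivative is known outside the ball. In fixed dimension, dissipativity does change the answer.

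**Theorem 3.** *Let $\sigma=0$ and $R<\infty$. Under Assumptions 1 and 2(b), a deterministic algorithm succeeds with at most $(1+18LR/\epsilon)^d+3k+1$ queries.*

This advantage largely disappears once the dimension is logarithmic in the number of queries.

**Theorem 4.** *Suppose that an algorithm with $T$ queries succeeds in dimension $d=\lceil C\ln(T+2)\rceil$ on all objectives satisfying Assumptions 1, 2(a), and 2(b) together.*

1. *If $\sigma=0$ and the algorithm is deterministic, then*
$$T\ln(T+2)\ge c\,(k+1)\sqrt{LD/\epsilon}.$$
2. *If $\sigma>0$, then even for randomized algorithms,*
$$T\ln(T+2)\,\ln\frac{LD}{\min\{\sigma,\epsilon\}}\ge c\,(k+1)\sqrt{LD/\epsilon}.$$

**Discussion on Theorem 4.** With $k=\lfloor\rho T\rfloor$, the first part gives $T+2\ge\exp(c\rho\sqrt{LD/\epsilon})$. Thus any fixed fraction of corruptions forces a number of queries exponential in $\sqrt{LD/\epsilon}$. The hard objectives equal a known quadratic outside the ball.

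### 5.3 Extension to Oracles with Loss Values

**Theorem 5.** *Suppose that honest answers are the exact pairs $(f(x),\nabla f(x))$, and that a corruption may replace both entries. Under Assumption 1, a deterministic algorithm succeeds with $O(L\Delta/\epsilon^2+k)$ queries.*

Without corruption, loss values do not improve the dimension-free complexity (Carmon et al., 2020). With a small constant fraction of corruptions, they remove the error floor.

## 6 Conclusion

We determined, up to absolute constants, the query complexity of smooth non-convex optimization with adversarially timed gradient corruptions. The result covers noisy and noiseless gradients, with or without a bounded level set.

For the narrower class of dissipative objectives, our lower bounds lose logarithmic factors. They also do not cover randomized algorithms with exactly noiseless gradients. We leave these two points open.

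## A Useful Lemmas

Lemma 1 controls the batch estimate.

**Lemma 1.** *For each call to $\mathrm{Est}(x,m)$ there is a random variable $Z\ge0$, with conditional mean at most $8\nu\sqrt{s/m}$ given the past, such that the following holds. If $j\le m/4$ answers are corrupted, then*

$$
\|\mathrm{Est}(x,m)-\nabla f(x)\|\le Z+2j\nu\sqrt{s/m}.
$$

*If $\sigma=0$, then $Z=0$.*

*Proof.* Put $\mu=\nabla f(x)$ and $\tau=\nu\sqrt{sm}$. Let $\mu+\xi_i$ be the answers before corruption, and let $S^2=\frac1m\sum_i\|\xi_i\|^2$.

The difference $\|g_i-\bar g\|-\|g_i-\mu\|$ is at least $\|\bar g-\mu\|-2\|\xi_i\|$ for an honest answer. It is at least $-\|\bar g-\mu\|$ for a corrupted one. These differences have a non-positive sum, so $(m-2j)\|\bar g-\mu\|\le2mS$. Hence $\|\bar g-\mu\|\le4S$.

Keep $\bar g$ fixed. Restoring the corrupted answers changes the estimate by at most $2\tau j/m$. Since $(a-\tau)_+\le a^2/(4\tau)$, removing the clipping then changes it by at most

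$$
\frac1{4\tau m}\sum_i\|\mu+\xi_i-\bar g\|^2\le\frac{25S^2}{4\tau}.
$$

What remains is $\mu+\frac1m\sum_i\xi_i$. Take $Z=\|\frac1m\sum_i\xi_i\|+25S^2/(4\tau)$. The $\xi_i$ are martingale differences and $\sigma\le\nu\sqrt s$, so the conditional mean of $Z$ is at most $(1+25/4)\nu\sqrt{s/m}$. ∎

Lemma 2 replaces the random output by a deterministic one.

**Lemma 2.** *Let $\sigma=0$. Given a list of $N\ge1$ points, at least half of which are $\epsilon$-stationary, one can find such a point deterministically with at most $N+6k+1$ queries.*

*Proof.* Call an answer small if its norm is at most $\epsilon$, and large otherwise. Visit the list cyclically, querying the current point repeatedly. Return it once the visit has produced $k+1$ small answers, one of which must be honest. Move on if the large answers in the visit outnumber the small ones.

A visit that moves on has $j$ small and $j+1$ large answers for some $j$. It contains at least $j$ corruptions, and at least $j+1$ if the point is $\epsilon$-stationary. Each full pass therefore contains at least $N/2$ corruptions. So there are at most $2k+N$ such visits, and they use at most $4k+N$ queries. The final visit uses at most $2k+1$. ∎

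Lemma 3 is used in all of our lower bounds involving $k$.

**Lemma 3.** *Fix a map $V:\mathbb R^d\to\mathbb R^d$ and a successful algorithm with $T$ queries. Let $\tilde x$ be its output when every query $x$ is answered by $V(x)$. Draw an admissible objective and honest oracle independently of the algorithm's random choices. Suppose that:*

1. *at each point that can be queried in this run, the honest answer differs from $V$ with probability at most $p$;*
2. *$\Pr[\|\nabla f(\tilde x)\|\le\epsilon]\le1/2$.*

*Then $T\ge(k+1)/(4p)$.*

*Proof.* The adversary reports $V$ for as long as its budget allows. The run against $V$ needs at most $pT$ corruptions in expectation. By Markov's inequality, the actual run differs from it with probability at most $pT/(k+1)$. Hence $3/4\le1/2+pT/(k+1)$. ∎

## B Upper Bounds

### B.1 Key Lemmas

For a sweep, let $Z_0,\dots,Z_n$ be the variables from Lemma 1. Call the sweep *clean* if it contains at most $B$ corruptions and

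$$
nZ_0+\sum_{t=1}^nZ_t\le un. \tag{3}
$$

The left side has conditional mean at most $16\nu n$. So (3) fails with conditional probability at most $0.0016$.

**Lemma 4.** *In a clean sweep, the errors $e_t=\|v_t-\nabla f(y_t)\|$ satisfy $\sum_{t<n}e_t\le61un$.*

*Proof.* Call a step $t\ge1$ *broken* if its batch contains more than $s/4$ corruptions. The number $b$ of broken steps satisfies $b\le4B/s\le\sqrt n$.

Let $\zeta_t=\mathrm{Est}(y_t,s)-\nabla f(y_t)$. Lemma 1, inequality (3), and $B\le n/4$ give

$$
e_0\le u+\frac{2B\nu}{\sqrt n}\le2u\sqrt n,\qquad \sum_{t\text{ unbroken}}\|\zeta_t\|\le un+2B\nu\le2un. \tag{4}
$$

Put $\tau=2u$, $a=\nabla f(y_t)-v_{t-1}$, and $w=\mathrm{clip}_\tau(a+\zeta_t)$. Every vector $z$ satisfies

$$
2\langle z,\mathrm{clip}_\tau(z)\rangle-\|\mathrm{clip}_\tau(z)\|^2\ge2\tau\|z\|-\tau^2 .
$$

Applying this to $z=a+\zeta_t$ yields

$$
e_t^2=\|w-a\|^2\le\|a\|^2-2\tau\|a+\zeta_t\|+\tau^2+2\tau\|\zeta_t\|\le(\|a\|-2u)^2+8u\|\zeta_t\|.
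$$

Smoothness gives $\|a\|\le e_{t-1}+u$. Treating the cases $\|a\|\ge2u$ and $\|a\|<2u$ separately, we get $(\|a\|-2u)^2\le(e_{t-1}-u)^2+4u^2$. Therefore

$$
e_t^2\le e_{t-1}^2-2ue_{t-1}+5u^2+8u\|\zeta_t\|. \tag{5}
$$

At broken steps we use $e_t\le e_{t-1}+3u$ instead. With $e_*=\max_{t\le n}e_t$, this gives

$$
e_t^2\le e_{t-1}^2-2ue_{t-1}+9u^2+8ue_*. \tag{6}
$$

Sum (5) over unbroken steps and (6) over broken steps, and apply (4). For every $t\le n$,

$$
e_t^2+2u\sum_{i<t}e_i\le29u^2n+8ube_*\le61u^2n+\frac{e_*^2}2,
$$

where we used $8ube_*\le32u^2b^2+e_*^2/2$. Choosing $t$ with $e_t=e_*$ gives $e_*^2\le122u^2n$. Choosing $t=n$ then proves the claim. ∎

Write $F(y)=f(y)-f(0)$. The next lemma translates the tracking error into function values.

**Lemma 5.** *A clean audit satisfies $|\hat F(y)-F(y)|\le\theta$. A clean descent satisfies*

$$
F(y_n)\le F(y_0)-\frac\ell n\sum_{t<n}\|\nabla f(y_t)\|+123u\ell .
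$$

*Proof.* In any sweep, smoothness gives

$$
|f(y_{t+1})-f(y_t)-\langle v_t,y_{t+1}-y_t\rangle|\le\eta e_t+\frac{u\eta}2.
$$

Summing and applying Lemma 4 proves the first claim. In a descent, we also have

$$
\langle v_t,y_{t+1}-y_t\rangle=-\eta\|v_t\|\le-\eta\|\nabla f(y_t)\|+\eta e_t .
$$

Summing again proves the second claim. ∎

### B.2 Proof of Theorem 1

Call a round clean if all of its sweeps are clean. Let $U$ be the number of other rounds. Each round has at most two sweeps, so

$$
\mathrm E[U]\le k/B+0.0032P. \tag{7}
$$

Call a stack entry $y$ at height $j\ge1$ *sound* if $F(y)\le-(j+1)\theta$. The stack holds at most $\Delta/\theta$ sound entries at any time.

**Step 1) Clean rounds do not pop sound entries.** If $D=\Delta/\epsilon$, then $2\theta=124u\ell\ge1.04\Delta$, so there are no sound entries. Otherwise $D=R$, and every entry has norm at most $R\le\ell$. By Lemma 5, a sound entry then passes every clean audit.

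**Step 2) Bound the number of steep descents.** Call a descent *steep* if $\frac1n\sum_{t<n}\|\nabla f(y_t)\|\ge310u=\epsilon/10$.

Consider a clean round with a steep descent from an entry $y$ at height $j$. Then $F(y)\le-(j-1)\theta$. This is immediate for $j=0$, and it follows from the passed audit for $j\ge1$. Lemma 5 gives

$$
F(y_n)\le-(j-1)\theta-187u\ell\le-(j+2)\theta .
$$

By (1), the pushed entry $\Pi y_n$ is sound. By Step 1, at most $U$ sound entries are ever popped. Hence at most $\Delta/\theta+U$ clean rounds contain a steep descent. In total, there are at most $\Delta/\theta+2U$ steep descents.

**Step 3) Bound the failure probability.** Each round either pushes or pops, and pops cannot outnumber pushes. So there are at least $P/2$ descents. In a descent that is not steep, at most a tenth of the listed points have gradient norm above $\epsilon$. The fraction of such points in the whole list is therefore at most

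$$
\frac1{10}+\frac{2(\Delta/\theta+2U)}P. \tag{8}
$$

By (7) and the choice of $P$, the expectation of (8) is at most $0.1+0.1+0.0128<1/4$.

**Step 4) Count the queries.** The algorithm makes at most

$$
4nsP\le4ns+\frac{80ns\Delta}\theta+\frac{160kns}B
$$

queries. The parameters satisfy

$$
n=O\!\left(\frac{LD}\epsilon\right)=O\!\left(\frac{L\Delta}{\epsilon^2}\right),\quad \frac n\theta=\frac L{62u^2},\quad \frac{ns}B=4\max\{s,\sqrt n\},\quad s=O\!\left(1+\frac{\sigma^2}{\epsilon^2}\right).
$$

Substituting gives (2).

If $\sigma=0$, then (3) always holds and $U\le k/B$. So (8) is at most $1/5$ in every run, and Lemma 2 selects an output with $O(nP+k)$ further queries. ∎

### B.3 Proof of Theorem 3

**Step 1) Reduce to a fixed point.** The map $H(x)=\Pi(x-\nabla f(x)/L)$ is a $2$-Lipschitz self-map of the ball. Let $h=H(x)$. There is $\alpha\ge0$, with $\alpha=0$ unless $\|h\|=R$, such that

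$$
\nabla f(h)+\alpha h=L(x-h)+\nabla f(h)-\nabla f(x).
$$

Assumption 2(b) gives $\|\nabla f(h)\|\le\|\nabla f(h)+\alpha h\|\le2L\|x-h\|$. Hence $\|\nabla f(x)\|\le3L\|x-h\|$.

**Step 2) Maintain consistent answers.** Convert each answer $g$ at $x$ to the pair $(x,h)$ with $h=\Pi(x-g/L)$. Call the pair *small* if $\|x-h\|\le\epsilon/(3L)$. We store a multiset of pairs, any two of which satisfy $\|h-h'\|\le2\|x-x'\|$.

If a small pair is stored, query its point again. Otherwise, extend the stored pairs to a $2$-Lipschitz self-map of the ball, using Kirszbraun's theorem followed by $\Pi$. Query a fixed point of this map, which exists by Brouwer's theorem.

If the new pair violates the Lipschitz condition with some stored pair, discard both. Otherwise, store it. Stop when $k+1$ copies of a small pair are stored. One of them is honest, so its point is $\epsilon$-stationary by Step 1.

**Step 3) Count the queries.** Each discard removes a corrupted answer, so at most $2k$ answers are discarded. All stored small pairs are identical, so there are at most $k+1$ of them.

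Let $(x,h)$ and $(x',h')$ be stored pairs that are not small, with $x'$ queried later. Then $x'$ was a fixed point of an extension of $(x,h)$, so

$$
\frac\epsilon{3L}<\|x-h\|\le\|x-x'\|+\|x'-h\|\le3\|x-x'\|.
$$

A volume comparison bounds the number of such pairs by $(1+18LR/\epsilon)^d$. ∎

### B.4 Proof of Theorem 5

Find $f(0)$ by a majority of $2k+1$ queries. Set $\theta=\epsilon^2/(2L)$ and run $P=\lceil4(\Delta/\theta+2k)\rceil$ rounds, starting with the origin on the stack.

Each round queries the top entry $y$, at height $j$, once. If $j\ge1$ and the reported value exceeds $f(0)-j\theta$, pop $y$. Otherwise, append $y$ to a list and push $y-g/L$, where $g$ is the reported gradient.

Call an entry at height $j\ge1$ sound if $F(y)\le-j\theta$. Only corrupted rounds pop sound entries. If an honest round lists a point with $\|\nabla f(y)\|>\epsilon$, then its step decreases $f$ by at least $\theta$, so it pushes a sound entry. There are at most $\Delta/\theta+k$ such rounds.

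The list thus has at least $P/2$ entries, of which at most $\Delta/\theta+2k\le P/4$ fail to be $\epsilon$-stationary. Lemma 2 completes the proof. ∎

## C Lower Bounds

### C.1 Proof of Theorem 2

It suffices to prove each term separately.

**Step 1) The terms without $k$.** We use the hard instances for randomized algorithms of Carmon et al. (2020) and Arjevani et al. (2023). For a gap $\Delta'$ and $\epsilon\le c\sqrt{L\Delta'}$, these are random $L$-smooth objectives in high dimension, with oracles of variance at most $\sigma^2$. With probability at least $1/2$, none of the first $\Omega(L\Delta'/\epsilon^2+L\Delta'\sigma^2/\epsilon^4)$ queries is $\epsilon$-stationary. We count the output as one more query.

These objectives have the form $h(x)+cL\|x\|^2$ with $h(0)-\inf h\le\Delta'$. Their initial level sets therefore have radius $O(\sqrt{\Delta'/L})$. Since $\Delta\le LR^2/2$, Assumption 2(a) holds when $\Delta'$ is a small constant multiple of $\Delta$.

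**Step 2) The noise term.** In any dimension, fix a unit vector $e$ and choose the sign uniformly in

$$
f_\pm(x)=\frac L2\|x\|^2\pm2\epsilon\langle e,x\rangle .
$$

Both functions satisfy Assumptions 1, 2(a), and 2(b). They have no common $\epsilon$-stationary point.

Let $p=4\epsilon^2/(4\epsilon^2+\sigma^2)$. The honest oracle returns $Lx\pm(2\epsilon/p)e$ with probability $p$, and $Lx$ otherwise. It is unbiased and has variance $\sigma^2$. Lemma 3 with $V(x)=Lx$ gives

$$
T\ge\frac{k+1}4\left(1+\frac{\sigma^2}{4\epsilon^2}\right). \tag{9}
$$

**Step 3) The smoothness term.** Let $d=1$, $a=D/5$, and $w=\sqrt{8\epsilon a/L}$. For small $c_0$, we have $2w/a\le1/2$. Draw $\xi$ uniformly from $[a,2a]$ and define

$$
f(0)=0,\qquad f'(x)=-2\epsilon+L\sum_{j\ge0}\big(w-|x-\xi-ja|\big)_+ .
$$

The summands have disjoint supports in $(0,\infty)$, so $f$ is $L$-smooth. Each contributes $Lw^2=8\epsilon a$ to the integral. At least $(x-2.5a)_+/a$ of the supports lie to the left of $x$, so

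$$
f(x)\ge-2\epsilon x+8\epsilon(x-2.5a)_+ .
$$

It follows that $\inf f\ge-5\epsilon a\ge-\Delta$, and that $f>0$ outside $[0,10a/3]$. Thus Assumptions 1 and 2(a) hold.

At any fixed point, $f'(x)\ne-2\epsilon$ with probability at most $2w/a\le13\sqrt{\epsilon/(LD)}$. Lemma 3, with a noiseless oracle and $V\equiv-2\epsilon$, gives

$$
T\ge\frac{k+1}{52}\sqrt{\frac{LD}\epsilon}. \tag{10}
$$

This completes the proof. ∎

**Proof of Corollary 1.** Put $Q(\epsilon)=\sigma^2/\epsilon^2+\min\{\sqrt{LR/\epsilon},\sqrt{L\Delta}/\epsilon\}$. If $\rho Q(\epsilon)$ is below a small constant, Theorem 1 gives success for all large $T$. Conversely, (9), (10), and $k+1\ge\rho T$ show that success requires $\rho Q(\epsilon)=O(1)$. Solving for $\epsilon$ gives the formula. The hypotheses of the corollary place this threshold in the range $\epsilon\le c_0\sqrt{L\Delta}$. ∎

### C.2 Key Lemmas for Theorem 4

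We first construct a Lipschitz vector field whose approximate zeros are hard to find. It need not be a gradient.

**Lemma 6.** *Let $d\ge C\ln(T+2)$ and fix a randomized algorithm with $T$ queries. There is an $810$-Lipschitz map $W:\mathbb R^d\to\mathbb R^d$, with $\|W\|\le10$ and $W(x)=0$ for $\|x\|\ge12$, such that the following holds. When each query $x$ is answered by $x-W(x)$, the output satisfies $\|\tilde x-W(\tilde x)\|\ge1/2$ with probability at least $7/8$.*

*Proof.* **Step 1) Define a map in coordinates.** Let $M=2T+3$ and let $\mathbf e_0,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^{M+1}$. Let $\gamma$ be the piecewise linear curve with $\gamma(j)=\mathbf e_j$, extended as a constant on each side of $[0,M]$. For $z\in\mathbb R^{M+1}$, define

$$
q_j(z)=\Big(z_j-\max\Big\{1,\max_{|i-j|\ge2}z_i\Big\}\Big)_+ .
$$

Two coordinates of $q$ whose indices differ by at least two cannot both be positive. So a nonzero $q(z)$ is uniquely of the form $r\gamma(\omega)$, with $r=\|q(z)\|_1$ and $\omega\in[0,M]$. Set

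$$
G(z)=10\cdot\begin{cases}(1-r)\mathbf e_0+r\gamma(\omega-2),&0\le r\le1,\\ \gamma(\omega+4r-6),&1\le r\le2,\\ \gamma(\omega+2),&r\ge2.\end{cases}
$$

Then $\|G(z)\|_1=10$. We need three further properties.

*(i) $\|G(z)-G(z')\|_1\le800\|z-z'\|_\infty$.*

On a quadrant $q=\alpha\mathbf e_j+\beta\mathbf e_{j+1}$, we have $r=\alpha+\beta$ and $\omega=j+\beta/r$. Hence $|dr|\le\|dq\|_1$ and $|d\omega|\le\|dq\|_1/r$. In the $\ell_1$ norm, $G$ changes at rate at most $80$ in $r$ and at most $20\min\{r,1\}$ in $\omega$. So $G$ is a $100$-Lipschitz function of $q$ on each quadrant.

Any two values $q,q'$ are joined through their coordinatewise minimum by two segments of total $\ell_1$ length $\|q-q'\|_1$. Each segment lies in one quadrant. Finally, $\|q(z)-q(z')\|_1\le8\|z-z'\|_\infty$, because each $q_j$ is $2$-Lipschitz and at most four coordinates differ.

*(ii) If $z_M\le1$, then $\|z-G(z)\|_\infty\ge1$.*

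Suppose first that $r>2$, or that $0<r<1$ and $\omega>0$. The index $j=\lceil\omega\rceil$ has $q_j>0$, so $z_j>1$ and $j<M$. In both cases $G_j(z)=0$, which proves the claim.

In all remaining cases, $r\le2$ and $G(z)=10\gamma(\omega')$ for some $\omega'$. There is then an index $j$ with $G_j\ge5$ and with $G_i=0$ for $|i-j|\ge2$. If $\|z-G(z)\|_\infty<1$, we get $r\ge q_j>3$, a contradiction.

*(iii) If $z_j\le1$ for all $j>J$, then $G(z)$ is supported on $\{0,\dots,J+2\}$, and it does not change when these $z_j$ are set to zero.*

This follows directly from the definitions.

**Step 2) Hide the coordinates.** Draw $b_0,\dots,b_M$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Put $z_j(x)=\langle b_j,x\rangle$ and

$$
W(x)=\min\{1,(12-\|x\|)_+\}\sum_jG_j(z(x))\,b_j .
$$

By (i), $W$ has the stated Lipschitz constant, norm bound, and support.

Treat the output as query $T+1$. Consider an auxiliary run that answers query $t$ after setting $z_j=0$ for all $j>2t-2$. By (iii), its query $x^t$ depends only on the algorithm's random choices and on $b_0,\dots,b_{2t-2}$. For $j>2t-2$, Hoeffding's inequality gives

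$$
\Pr\big[\|x^t\|\le12\text{ and }\langle b_j,x^t\rangle>1\big]\le e^{-d/288}.
$$

It also gives $\Pr[|\langle b_i,b_j\rangle|>1/20]\le2e^{-d/800}$ for $i\ne j$. For $C$ large, with probability at least $7/8$ none of these $O((T+1)^2)$ events occurs. In that case, (iii) shows by induction that the auxiliary run is the actual run.

If $\|\tilde x\|\ge11$, then $\|\tilde x-W(\tilde x)\|\ge1$. Otherwise $z_M(\tilde x)\le1$, and (ii) gives an index $j$ with

$$
|\langle b_j,\tilde x-W(\tilde x)\rangle|\ge1-\frac{10}{20}=\frac12 .
$$

By averaging, some fixed choice of $b_0,\dots,b_M$ has the required property. ∎

To turn $W$ into a gradient, we use two published results.

**Fact 1** (Mendel and Naor, 2007, Lemma 3.1). *Let $X$ be a finite metric space, let $X(x,t)$ denote its closed balls, and let $h>0$. There is a random partition of $X$ into parts of diameter at most $h$ such that, for all $x\in X$ and $0<\lambda\le1/8$, the ball $X(x,\lambda h)$ lies in one part with probability at least*

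$$
\left(\frac{|X(x,h/8)|}{|X(x,h)|}\right)^{16\lambda}.
$$

**Fact 2** (Wells, 1973; Le Gruyer, 2009). *Let values $\phi(x)$ and vectors $g(x)$ be given on an arbitrary subset of $\mathbb R^d$. Suppose that all pairs satisfy*

$$
\phi(y)\le\phi(x)+\tfrac12\langle g(x)+g(y),y-x\rangle+\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|g(x)-g(y)\|^2 .
$$

*Then $\phi$ extends to a function on $\mathbb R^d$ whose gradient is $\Lambda$-Lipschitz and equals $g$ on the subset.*

By substitution, the condition of Fact 2 holds with $\Lambda=7K$ if all pairs satisfy

$$
\|g(x)-g(y)\|\le K\|x-y\|,\qquad|\phi(y)-\phi(x)-\langle g(x),y-x\rangle|\le K\|x-y\|^2. \tag{11}
$$

**Lemma 7.** *Let $W$ be $810$-Lipschitz, with $\|W\|\le10$ and $W(x)=0$ for $\|x\|\ge12$. Let $X\subset\mathbb R^d$ be finite and let $0<\lambda\le1/8$. For an absolute constant $C_1$, there is a random function $\phi$ such that:*

1. *$|\phi|\le C_1$, $\phi(x)=0$ for $\|x\|\ge14$, and $\nabla\phi$ is $C_1\lambda^{-2}$-Lipschitz;*
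2. *$\Pr[\nabla\phi(x)\ne W(x)]\le\lambda(1+48\ln|X|)$ for each $x\in X$.*

*Proof.* **Step 1) Select a well-separated subset.** Choose $m\ge1$ such that $2^{-m}$ is smaller than all nonzero distances in $X$. For $i=1,\dots,m$, draw a partition from Fact 1 with $h=2^{-i}$. Call $x$ *padded* if, for every $i$, the ball $X(x,\lambda2^{-i})$ lies in one part of partition $i$. The probability that $x$ is not padded is at most

$$
\sum_{i=1}^m16\lambda\ln\frac{|X(x,2^{-i})|}{|X(x,2^{-i-3})|}\le48\lambda\ln|X|.
$$

Draw $\varrho$ uniformly from $[12,13]$, and let $E$ be the set of padded points of norm at most $\varrho$. If $E$ is empty, take $\phi=0$.

Otherwise, the *cells of level $i$* are the classes of $E$ under the common refinement of the first $i$ partitions. Level $0$ has the single cell $E$, and the cells of level $m$ are singletons. Cells of level $i$ have diameter at most $26\cdot2^{-i}$. Distinct cells of level $i$ are more than $\lambda2^{-i}$ apart.

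**Step 2) Integrate $W$ along the hierarchy.** Choose a representative in each cell. Let $x_i$ be the representative of the level-$i$ cell containing $x\in E$, so that $x_m=x$. Define

$$
g(x)=W(x),\qquad\phi(x)=\sum_{i=0}^{m-1}\langle W(x_i),x_{i+1}-x_i\rangle .
$$

Then $|\phi|\le520$ on $E$. For distinct $x,y\in E$, let $i$ be the last level at which they share a cell. Since $x_j=y_j$ for $j\le i$,

$$
\phi(y)-\phi(x)-\langle W(x),y-x\rangle=\sum_{j=i}^{m-1}\Big[\langle W(y_j)-W(x),y_{j+1}-y_j\rangle-\langle W(x_j)-W(x),x_{j+1}-x_j\rangle\Big].
$$

All points in this sum lie in their common level-$i$ cell. Each inner product therefore has absolute value at most $810\cdot26^2\cdot2^{-i}2^{-j}$, and the sum is $O(4^{-i})$. Since $\|x-y\|>\lambda2^{-i-1}$, condition (11) holds on $E$ with $K=O(\lambda^{-2})$.

**Step 3) Extend to the whole space.** Set $\phi=0$ and $g=0$ at every point whose distance from $E$ is at least $\lambda$. Consider such a point and a point of $E$, at distance $t\ge\lambda$. In either order, the left sides of (11) are at most $10$ and $520+10t$. So (11) still holds with $K=O(\lambda^{-2})$, and Fact 2 gives an extension.

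Every point at which $\phi$ was not prescribed is within $\lambda$ of $E$. There, $|\phi|\le520+10\lambda+\frac72K\lambda^2=O(1)$. Moreover, $\phi$ and $\nabla\phi$ vanish for $\|x\|\ge\varrho+\lambda$. This proves the first claim.

A padded point $x$ has $\nabla\phi(x)=W(x)$ unless $\varrho<\|x\|<\varrho+\lambda$. That event has probability at most $\lambda$, which proves the second claim. ∎

### C.3 Proof of Theorem 4

**Step 1) Rescale.** Let $a=c_1D$ and $\lambda=C_2\sqrt{\epsilon/(LD)}$, with constants chosen below. Apply Lemma 6 to the given algorithm, with its queries divided by $a$ and the answers multiplied by $4\epsilon$. For a finite set $X$ specified later, take $\phi$ from Lemma 7 and define

$$
V(x)=4\epsilon\left(\frac xa-W\!\left(\frac xa\right)\right),\qquad f(x)=4\epsilon a\left(\frac{\|x\|^2}{2a^2}-\phi\!\left(\frac xa\right)\right).
$$

In the run against $V$, the output satisfies $\|V(\tilde x)\|\ge2\epsilon$ with probability at least $7/8$.

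The gap of $f$ is at most $8C_1\epsilon a$. Its initial level set has radius at most $2\sqrt{C_1}\,a$, and $f(x)=2\epsilon\|x\|^2/a$ for $\|x\|\ge14a$. So for $c_1$ small, the gap is at most $\Delta$ and Assumptions 2(a) and 2(b) hold.

The gradient of $f$ has Lipschitz constant at most $4\epsilon(1+C_1\lambda^{-2})/a$. Choose $C_2\ge1$ large, and then $c_0$ small. Then $\nabla f$ and $V$ are both $L$-Lipschitz, and $\lambda\le1/8$.

Put $p=\lambda(1+48\ln|X|)$. In both parts of the theorem we will show that

$$
T\ge\frac{k+1}{16p}. \tag{12}
$$

If $p>1/4$, this follows from (9). We therefore assume $p\le1/4$.

**Step 2) Deterministic algorithms without noise.** The run against $V$ is fixed. Let $X$ consist of its queries and its output, divided by $a$. Then $|X|\le T+1$.

At each of these points, $\nabla f\ne V$ with probability at most $p$. In particular, the output is $\epsilon$-stationary with probability at most $p$. Lemma 3 gives (12). Since $p=O(\lambda\ln(T+2))$, the first part follows.

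**Step 3) Randomized algorithms with noise.** Let $\delta=\min\{\epsilon/2,\sigma\sqrt\lambda\}$. Let $X$ be a $\delta/(2La)$-net of the ball of radius $14$, of size at most $(1+56La/\delta)^d$. Then

$$
\ln|X|=O\left(\ln(T+2)\,\ln\frac{LD}{\min\{\sigma,\epsilon\}}\right).
$$

The maps $\nabla f$ and $V$ are $L$-Lipschitz and agree outside the ball of radius $14a$. Comparing with the nearest net point, we find that every fixed $x$ satisfies $\|\nabla f(x)-V(x)\|\le\delta$ with probability at least $1-p$.

At points where this inequality holds, let the honest oracle return

$$
V(x)+\frac{\nabla f(x)-V(x)}\lambda\quad\text{with probability }\lambda,
$$

and $V(x)$ otherwise. At all other points, let it return $\nabla f(x)$. This oracle is unbiased, with variance at most $\delta^2/\lambda\le\sigma^2$.

At any fixed point, its answer differs from $V$ with probability at most $p+\lambda\le2p$. The output of the run against $V$ is $\epsilon$-stationary with probability at most $1/8+p\le1/2$. Lemma 3 gives (12), and substituting the bound on $\ln|X|$ proves the second part. ∎
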